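# When Are Two Incentive Periods Enough for Product Marketing on Social Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the timing of direct incentives and referral rewards in the mean-field marketing model of Dayama, Karnik and Narahari. They proved that on a regular network each program is run at most twice, at the start and at the end of the campaign, and stated that regularity entails no loss of generality. We determine when this is so. Let $\alpha,\beta$ be the seller's external and social influence rates, and let $\delta,\gamma$ be the competitor's. Consider programs in which the referral reward obeys an explicit bound and costs no more per additional sale than the direct incentive. For these programs, the two-period structure holds for all networks, initial states and horizons if and only if
$$\gamma(\alpha+\beta)(\gamma+\delta)\le\alpha\beta\delta .$$
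When the inequality fails, there is a market with two degree classes in which no on/off strategy is optimal, however often it switches. The positive result extends to class-dependent parameters, in a form that contains the theorem for regular networks. We also give weaker sufficient conditions for a product launch, and show that optimal on/off strategies can fail to exist there too.

## 1 Introduction

A seller who relies on word of mouth can pay buyers to purchase, or pay customers to recommend. Either payment also goes to people who would have acted without it, so she must decide when each program is worth running. On a social network she can decide this separately for each segment of the population. The decisions interact, since a sale in one segment changes the prospects of both the seller and her competitor in the others.

A structural theorem can reduce this problem to the choice of a few dates. Such a theorem is known when all agents have the same number of contacts. This paper asks whether it survives when they do not.

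### 1.1 Related Work

Kempe, Kleinberg and Tardos [8] study the choice of initial adopters, and Hartline, Mirrokni and Sundararajan [6] study influence-and-exploit pricing. Both take an algorithmic view.

Our model is due to Dayama, Karnik and Narahari [2]. They formulate it for arbitrary degree distributions and degree correlations. Their Proposition 1 says that each program is on, then off, then on again, where any of the three periods may be empty. The proof treats one class and uses the constancy of the Hamiltonian. With several classes only a weighted sum of class terms is constant, and that argument no longer applies. Their evidence for correlated networks is numerical.

Kandhway and Kuri [7] study direct and word-of-mouth controls for degree classes in an SI model without a competitor. Fibich and Golan [5] derive optimality systems for promotions in the stochastic Bass model, and ask whether the patterns they find on structured networks hold on all networks. Switching bounds for heterogeneous populations are known in other models. Eshghi et al. [3] obtain one switch per class for malware patching with concave costs, Moschen and Aronna [9] obtain one per region and week for vaccination, and Eshghi et al. [4] bound the number of switches of advertising channels in an opinion model. These results do not cover the dynamics and per-sale costs of [2]. We know of no earlier proof or disproof of the network statement in [2].

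### 1.2 Our Contributions

Our positive results assume a bound on the referral reward, condition (R) of Section 2. The base scenario of [2] satisfies it.

1. We prove the on–off–on structure on arbitrary networks with class-dependent parameters, under explicit inequalities between neighboring classes (Proposition 1). The inequalities do not involve degrees, class sizes, the initial state or the horizon. For a single class all hypotheses, including (R), are vacuous, and we recover the theorem of [2].

2. For common parameters, the inequality in the abstract is exact among programs whose referral reward is the cheaper way to buy an additional sale (Corollary 1). Beyond it, there are two-class markets with no optimal on/off strategy (Proposition 3). The restriction to regular networks in [2] therefore does lose generality.

3. For a launch with common parameters, direct incentives are on–off–on when $\gamma\le\alpha\beta/(\alpha+\beta)$, and both programs are on–off–on when $\gamma<\beta$ and the programs are weak enough (Proposition 2). For every ratio $\gamma/\beta>1$, there are launches with weak social influence and no optimal on/off strategy (Proposition 3).

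## 2 Problem Formulation

There are $K$ classes. Class $k$ has degree $d_k$ and makes up a fraction $w_k>0$ of the population. A link from class $k$ leads to class $j$ with probability $A_{kj}$. The rows of $A$ sum to one, and $d_kw_kA_{kj}=d_jw_jA_{jk}$. Put
$$B_{kj}=\frac{w_jA_{jk}}{w_k}=\frac{d_k}{d_j}A_{kj}.$$
We call $j$ a *neighbor* of $k$ if $j\ne k$ and $A_{kj}>0$.

Let $i_k,r_k,\theta_k$ be the fractions of potential buyers, customers and competitor's customers in class $k$. They are nonnegative and sum to one, and we assume $i_k(0)>0$. A *launch* is the initial state with $i_k(0)=1$ for all $k$. Write $R_k=\sum_jA_{kj}r_j$ and $\Theta_k=\sum_jA_{kj}\theta_j$.

The referral program $u_k$ raises the social influence rate by $\epsilon_k$ and pays $c_k$ per referred sale. The direct program $v_k$ raises the external rate by $\epsilon'_k$ and pays $c'_k$ per direct sale. The dynamics are
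$$\dot r_k=i_ka_k,\qquad \dot\theta_k=i_kb_k,\qquad \frac{di_k}{dt}=-i_k(a_k+b_k),$$
where
$$a_k=(\beta_k+\epsilon_ku_k)R_k+\alpha_k+\epsilon'_kv_k,\qquad b_k=\gamma_k\Theta_k+\delta_k .$$
All parameters are positive, except that $\gamma_k=0$ is allowed. The model of [2] has *common parameters*, independent of $k$, and in that case we drop the subscript.

Define the *thresholds*
$$L_k=\frac{c_k(\beta_k+\epsilon_k)}{\epsilon_k},\qquad L'_k=\frac{c'_k(\alpha_k+\epsilon'_k)}{\epsilon'_k}.$$
Each is the amount that a program spends per additional sale. With the price normalized to one, the seller maximizes
$$J=\sum_kw_k\Big[r_k(T)-\int_0^Ti_k\big(L_k\epsilon_ku_kR_k+L'_k\epsilon'_kv_k\big)\,dt\Big].$$

A *control* has measurable components with values in $[0,1]$. An *on/off strategy* is a control with values in $\{0,1\}$. The states are bounded and the problem is affine in the controls, so $J$ is weak-* continuous and an optimal control exists. On/off strategies are weak-* dense, so they have the same supremum. In particular, an optimal on/off strategy, if there is one, is an optimal control.

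A component of a control is *on–off–on* if there are $0\le\tau\le\tau'\le T$ such that it is $0$ almost everywhere (a.e.) on $(\tau,\tau')$ and $1$ a.e. elsewhere. We call $(\tau,\tau')$ its *pause*.

Class $j$ satisfies condition (R) if
$$\alpha_jc_j+\epsilon'_j(c_j-L'_j)^+\le\delta_j\big(\max\{1,L_j\}-c_j\big).\tag{R}$$
This holds if $c_j\le\min\{L'_j,\ \delta_j/(\alpha_j+\delta_j)\}$. Since $L_j-c_j=c_j\beta_j/\epsilon_j$, it also holds for all pay-outs if
$$(\alpha_j+\epsilon'_j)\epsilon_j\le\beta_j\delta_j.\tag{1}$$
Finally, let $\alpha_k^*=\alpha_k+\epsilon'_k(1-L'_k/L_k)^+$. Thus $\alpha^*_k=\alpha_k$ when $L_k\le L'_k$.

## 3 Structure of Optimal Control

Our first result applies to each class separately, and its hypotheses concern only that class and its neighbors.

**Proposition 1.** *Consider any network, initial state, horizon and optimal control. Let $k$ be a class all of whose neighbors satisfy (R).*

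1. *The control $v_k$ is on–off–on if*
$$\gamma_k(\alpha_k+\beta_k)(\gamma_j+\delta_j)\le\alpha_j\beta_k\delta_k\quad\text{for every neighbor } j.\tag{2}$$
2. *If (2) holds with $\alpha_k^*$ in place of $\alpha_k$, then $u_k$ is on–off–on as well. The pause of the program with the lower threshold lies within the pause of the other.*

*Proof.* We use two standard facts.

- (F1) The derivative of a Lipschitz function vanishes a.e. on each of its level sets.
- (F2) Suppose $\dot E\ge N(t)E$ componentwise and $E(0)\ge0$, where $N(t)$ is a bounded matrix with nonnegative off-diagonal entries. Then $E(t)\ge0$ for $t\ge0$.

Take $(r_k,\theta_k)_k$ as the state, with $i_k=1-r_k-\theta_k$, and write the co-states as $w_k\lambda_k$ and $-w_k\mu_k$. The terminal state is free, so Pontryagin's Maximum Principle [1] holds in normal form. The optimal control therefore maximizes, for a.e. $t$, the Hamiltonian
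$$\sum_kw_ki_k\big[\lambda_ka_k-\mu_kb_k-L_k\epsilon_ku_kR_k-L'_k\epsilon'_kv_k\big].$$
Since $i_k,R_k>0$ for $t>0$, this gives
$$u_k(\lambda_k-L_k)=(\lambda_k-L_k)^+,\qquad v_k(\lambda_k-L'_k)=(\lambda_k-L'_k)^+\quad\text{a.e.}\tag{3}$$
So a program is on when $\lambda_k$ is above its threshold and off when $\lambda_k$ is below it. Define
$$f_k(\lambda)=\beta_k\lambda+\epsilon_k(\lambda-L_k)^+,\qquad g_k(\lambda)=\alpha_k\lambda+\epsilon'_k(\lambda-L'_k)^+,$$
$$H_k=R_kf_k(\lambda_k)+g_k(\lambda_k)-b_k\mu_k,\qquad Y_j=i_jf_j(\lambda_j),$$
$$S_k=\sum_jB_{kj}Y_j,\qquad Q_k=\sum_jB_{kj}\gamma_ji_j\mu_j .$$
The co-state equations and transversality conditions are
$$\dot\lambda_k=H_k-S_k,\qquad\dot\mu_k=-H_k-Q_k,\qquad\lambda_k(T)=1,\quad\mu_k(T)=0.\tag{4}$$
The right-hand sides are continuous, so the co-states are $C^1$. Their sum $p_k=\lambda_k+\mu_k$ satisfies
$$p_k(t)=1+\int_t^T(S_k+Q_k)\,dt'.\tag{5}$$

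The first lemma fixes the signs of the co-states. It is the network version of Lemmas 2 and 3 of [2], and needs neither (R) nor (2).

**Lemma 1.** *For every class $j$, we have $\lambda_j>0$, $\mu_j\ge0$ and $p_j\ge\max\{1,\lambda_j\}$ on $[0,T]$.*

*Proof.* The thresholds are positive, so $f_j(\lambda_j(t))$ and $g_j(\lambda_j(t))$ are bounded positive multiples of $\lambda_j(t)$. In reversed time, (4) is thus a linear system with nonnegative off-diagonal coefficients and nonnegative initial data. By (F2), all $\lambda_j,\mu_j\ge0$. Then $\dot\lambda_j\le C\lambda_j$ for a constant $C$, whence $\lambda_j(t)\ge e^{-C(T-t)}$. The last claim follows from $\mu_j\geq 0$ and (5). ∎

The function $Y_j$ measures the value of influencing class $j$. The next lemma shows that it declines over time. Monotonicity of products of states and co-states is also used in [2, Lemma 4] and [3, Lemma 2].

**Lemma 2.** *If class $j$ satisfies (R), then $Y_j$ is nonincreasing.*

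*Proof.* Drop the index $j$. The function $Y$ is Lipschitz. By (F1), $\dot Y=-(a+b)Y<0$ a.e. on the set where $\lambda\in\{L,L'\}$.

Elsewhere $u,v\in\{0,1\}$ a.e. Put $\hat\beta=\beta+\epsilon u$ and $\hat\alpha=\alpha+\epsilon'v$. Then $f(\lambda)=\hat\beta(\lambda-cu)$, $g(\lambda)=\hat\alpha(\lambda-c'v)$ and $a=\hat\beta R+\hat\alpha$. From (4),
$$\dot Y=i\big[-(a+b)f(\lambda)+\hat\beta(H-S)\big]=i\hat\beta\big[\hat\alpha(cu-c'v)-b(p-cu)-S\big].$$
If $u=0$, this is negative by Lemma 1. If $u=1$, then $p\ge\max\{1,L\}>c$, and (R) gives
$$\hat\alpha(c-c'v)=\alpha c+v\epsilon'(c-L')\le\delta(\max\{1,L\}-c)\le b(p-c).$$
Hence $\dot Y\le0$ a.e. ∎

The following lemma takes the place of the constancy of the Hamiltonian.

**Lemma 3.** *Let $\Lambda>0$ and $\sigma=g_k(\Lambda)/f_k(\Lambda)$. Suppose that every neighbor $j$ of $k$ satisfies (R) and, throughout $[0,T]$,*
$$\frac{\gamma_k(\sigma+R_k)}{b_k}\le\frac{\alpha_j+\beta_jR_j}{b_j}.\tag{6}$$
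*Then $\{t:\lambda_k\le\Lambda\}$ is a closed interval or empty, and $\{t:\lambda_k=\Lambda\}$ has measure zero.*

*Proof.* Put $f=f_k(\Lambda)$ and
$$Z=A_{kk}i_kf+\sum_{j\ne k}B_{kj}Y_j,\qquad F=f(\sigma+R_k)-b_k\mu_k-Z,$$
where $f(\sigma+R_k)$ is a product. Both functions are Lipschitz. By Lemmas 1 and 2, $Z$ is positive and nonincreasing. From (4) and the monotonicity of $f_k$ and $g_k$,
$$F=\dot\lambda_k\ \text{ where }\lambda_k=\Lambda,\qquad H_k\ge F+Z\ \text{ where }\lambda_k\ge\Lambda.\tag{7}$$
Differentiating $F$ gives
$$\dot F=\sum_jA_{kj}i_j\big(fa_j-\gamma_k\mu_kb_j\big)+b_kH_k+b_kQ_k-\dot Z .$$
The negative part of the term $j=k$ is $-A_{kk}i_k\gamma_k\mu_kb_k$. It cancels the term $j=k$ of $b_kQ_k$, and the other terms of $Q_k$ are nonnegative. For a neighbor $j$, we use $b_k\mu_k\le f(\sigma+R_k)-F$, then $a_j\ge\alpha_j+\beta_jR_j$ and (6), to get
$$fa_j-\gamma_k\mu_kb_j\ge fb_j\Big[\frac{a_j}{b_j}-\frac{\gamma_k(\sigma+R_k)}{b_k}\Big]+\frac{\gamma_kb_j}{b_k}F\ge\frac{\gamma_kb_j}{b_k}F .$$
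Together with (7), this yields
$$\dot F\ge\omega F+b_kZ>\omega F\quad\text{a.e. on }\{\lambda_k\ge\Lambda\},\tag{8}$$
where $\omega=b_k+(\gamma_k/b_k)\sum_{j\ne k}A_{kj}i_jb_j$ is bounded.

Suppose that $\{\lambda_k\le\Lambda\}$ is nonempty and not an interval. Then there are $t_1<t_2$ with $\lambda_k=\Lambda$ at both points and $\lambda_k>\Lambda$ between them. By (7), $F(t_1)\ge0\ge F(t_2)$. But (8) makes $F\exp(-\int\omega)$ strictly increasing on $[t_1,t_2]$, a contradiction.

On $\{\lambda_k=\Lambda\}$, (F1) and (7) give $F=0$ a.e. A second use of (F1) gives $\dot F=0$ a.e. there. By (8), this set has measure zero. ∎

We now finish the proof of the proposition. For $\Lambda=L'_k$ we have $\sigma\le\alpha_k/\beta_k$, and for $\Lambda=L_k$ we have $\sigma=\alpha_k^*/\beta_k$. In each case the corresponding form of (2) is the middle inequality in
$$\frac{\gamma_k(\sigma+R_k)}{b_k}\le\frac{\gamma_k(\sigma+1)}{\delta_k}\le\frac{\alpha_j}{\gamma_j+\delta_j}\le\frac{\alpha_j+\beta_jR_j}{b_j},$$
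or implies it. Lemma 3 and (3) give the on–off–on structure. Up to null sets the pauses are sublevel sets of the same function $\lambda_k$, so they are nested. ∎

At a launch all classes start in the same state, and (6) holds under weaker conditions.

**Proposition 2.** *Consider a launch with common parameters, on any network and horizon, and any optimal control.*

1. *Assume (R). If $\gamma(\alpha+\beta)\le\alpha\beta$, every $v_k$ is on–off–on. If $\gamma(\alpha^*+\beta)\le\alpha\beta$, so is every $u_k$.*
2. *Let $\gamma<\beta$. There is $\epsilon_0>0$, depending only on $\alpha,\beta,\gamma,\delta$, such that all $u_k$ and $v_k$ are on–off–on whenever $\epsilon,\epsilon'\le\epsilon_0$, for all pay-outs.*

*Proof.* In part 1 we have $\gamma\le\beta$. The functions $E_k=\delta r_k-\alpha\theta_k$ vanish at $t=0$ and satisfy
$$\dot E_k\ge i_k(\delta\beta R_k-\alpha\gamma\Theta_k)\ge\gamma i_k\sum_jA_{kj}E_j .$$
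By (F2) they are nonnegative, so $\delta R_j\ge\alpha\Theta_j$. The right side of (6) is therefore at least $\alpha/\delta$. The left side is at most $\gamma(\sigma+1)/\delta\le\alpha/\delta$, and Lemma 3 applies.

In part 2, (R) holds for small $\epsilon_0$ by (1). Since the rows of $A$ sum to one, the uncontrolled trajectory $(r^0,\theta^0)$ is the same in every class of every network. Fix $t_0$. By Gronwall's inequality in the maximum norm, each controlled trajectory stays within $C(t_0)\epsilon_0$ of it up to time $t_0$. Here $C(t_0)$ is independent of the network and the control. After $t_0$, each coordinate of either trajectory moves by at most $e^{-(\alpha+\delta)t_0}$.

Hence $(r_k,\theta_k)\to(r^0,\theta^0)$ as $\epsilon_0\to0$, uniformly in time, class, network and control. Both $(\alpha^*+\beta R_k)/b_k$ and $(\alpha+\beta R_j)/b_j$ then tend uniformly to $(\alpha+\beta r^0)/(\delta+\gamma\theta^0)$, which is at least $\alpha/(\gamma+\delta)$. As $\gamma/\beta<1$, (6) holds at both thresholds for small $\epsilon_0$. ∎

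Condition (6) has a simple reading. When $\sigma=\alpha_k/\beta_k$, it says that purchases in class $j$ raise the seller's unpromoted rate in class $k$ at least as fast, in relative terms, as they raise the competitor's. We show next what can happen when a neighbor pulls the other way.

## 4 Impact of Network Structure on Incentive Programs

Parameters are common throughout this section.

**Proposition 3.**

- **(A)** *Suppose that $\gamma(\alpha+\beta)(\gamma+\delta)>\alpha\beta\delta$ and $\epsilon>|\beta-\gamma|$. There are $\epsilon'>0$ and $c,c'\in(0,1)$ satisfying (R) and $L<L'$, a two-class network, an initial state and a horizon such that every optimal control has $0<u_1<1$ on a set of positive measure.*
- **(B)** *Suppose that $\gamma\alpha>\beta(\alpha+\epsilon')$, and replace the social influence rates by $\beta/n$ and $\gamma/n$. For every large integer $n$ there are $\epsilon>0$ and $c,c'\in(0,1)$ satisfying (R), a two-class network and a horizon such that, at a launch, every optimal control has $0<v_1<1$ on a set of positive measure.*

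*In both cases no on/off strategy is optimal.*

Strategies with at most a given number of switches form a compact set in $L^1$. So in these markets, the number of switches must tend to infinity along any sequence of on/off strategies whose profits approach the supremum. Propositions 1 and 3(A) together give the following characterization.

**Corollary 1.** *Fix $\alpha,\beta,\gamma,\delta$, and consider all programs that satisfy (R) and $L\le L'$. The following are equivalent.*

1. $\gamma(\alpha+\beta)(\gamma+\delta)\le\alpha\beta\delta$.
2. *For all such programs, networks, initial states and horizons, every component of every optimal control is on–off–on.*
3. *For all such programs, two-class networks, initial states and horizons, an optimal on/off strategy exists.*

To prove Proposition 3, we build a sequence of markets whose optimality conditions have a limit with a unique, fractional solution. We then show that on/off optimal controls cannot oscillate fast enough to converge to it.

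### 4.1 A Limit Problem

Fix $h,\rho,m,\kappa,D>0$ and $\ell'\in\mathbb R$. For a measurable $z:[0,\infty)\to[0,1]$, define
$$\begin{aligned}
x(t)&=\exp\Big(-\int_0^t(h+\rho z)\Big),\\
\Gamma(t)&=\ell'-D\int_0^\infty x+\kappa e^{-mt}-x(t),\\
y(t)&=-\frac1{x(t)}\int_t^\infty x\Gamma .
\end{aligned}\tag{9}$$
Call $z$ an *extremal* if $zy=y^+$ a.e.

**Lemma 4.** *Let $h-\rho<m<h+2\rho$. There are $\kappa,\tau>0$, depending only on $h,\rho,m$, with the following property. For every $D>0$ one can choose $\ell'$ so that there is exactly one extremal, up to null sets. On $[0,\tau]$ this extremal is continuous, takes values in $(0,1)$, and has $\Gamma=0$.*

*Proof.* Uniqueness follows from the usual monotonicity argument for concave problems. Let $z$ and $\tilde z$ be extremals. The function $y$ is bounded and $\dot y=(h+\rho z)y+\Gamma$. Hence
$$\frac d{dt}(\tilde xy)=\tilde x\big[\Gamma+\rho(z-\tilde z)y\big]\ge\tilde x\Gamma .$$
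Integration over $[0,\infty)$ gives $\int\tilde x\Gamma\le-y(0)=\int x\Gamma$. Exchanging the two extremals and adding, we obtain
$$0\ge\int(\tilde x-x)(\Gamma-\tilde\Gamma)=D\Big(\int(\tilde x-x)\Big)^2+\int(\tilde x-x)^2 .$$
Thus $\tilde x=x$, and $\tilde z=z$ a.e.

For existence, let $q=h$ if $m>h$, and $q=h+\rho$ if $m\le h$. In both cases $(m+q)/2\in(h,h+\rho)$. Put
$$\varphi(t)=\frac{m-q+(m+q)e^{m(\tau-t)}}{2m}.$$
Then $\varphi(\tau)=1$. The ratio $-\dot\varphi/\varphi$ depends only on $\tau-t$ and equals $(m+q)/2$ at $t=\tau$. Choose $\tau>0$ so small that this ratio lies in $(h,h+\rho)$ on $[0,\tau]$.

Let $X=1/\varphi(0)$. Set $x=X\varphi$ on $[0,\tau]$ and $x(t)=Xe^{-q(t-\tau)}$ afterwards. The corresponding $z$ is continuous with values in $(0,1)$ on $[0,\tau]$. After $\tau$ it equals $0$ if $q=h$, and $1$ if $q=h+\rho$. Choose
$$\kappa=\frac{X(m+q)e^{m\tau}}{2m},\qquad\ell'=\frac{X(m-q)}{2m}+D\int_0^\infty x .$$
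Then $\Gamma=0$ on $[0,\tau]$, and for $t\ge0$,
$$\Gamma(\tau+t)=X\Big[\frac{m-q}{2m}+\frac{m+q}{2m}e^{-mt}-e^{-qt}\Big],$$
$$y(\tau+t)=\frac X2\int_0^t\big(e^{-mt'}-e^{-qt'}\big)\,dt'.$$
In particular $y(\tau)=0$, so $y=0$ on $[0,\tau]$. After $\tau$, $y$ has the sign of $q-m$. This is negative if $q=h$ and positive if $q=h+\rho$. Hence $zy=y^+$. ∎

### 4.2 Two-Class Markets

We treat (A) and (B) together. Let $\eta=1/n$, $T=n$ and $s\in(0,1)$. Take $d_1=3$, $d_2=3n$, $w_2/w_1=\eta(1-s)$ and
$$A=\begin{pmatrix}s&1-s\\1&0\end{pmatrix},\qquad\text{so that}\qquad B=\begin{pmatrix}s&\eta(1-s)\\1/\eta&0\end{pmatrix}.$$
The social influence rates are $\nu\beta$ and $\nu\gamma$, and we write $x_k=i_k/\iota$. The table specifies $\nu$, $\iota$ and the remaining data. In both cases $\nu\iota=\eta$.

| | Case (A) | Case (B) |
|---|---|---|
| $(\nu,\iota)$ | $(1,\eta)$ | $(\eta,1)$ |
| $(i_1,r_1,\theta_1)(0)$ | $(\eta,0,1-\eta)$ | $(1,0,0)$ |
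| $(i_2,r_2,\theta_2)(0)$ | $(\xi\eta,1-\xi\eta,0)$ | $(1,0,0)$, with $\xi:=1$ |
| active program $z_k$ | $u_k$ | $v_k$ |
| idle program | $c'=\frac12,\ \epsilon'=\chi\alpha$ | $c=\frac12,\ \epsilon=\chi\eta\beta$ |
| $(\bar a_1,\bar b_1)$ | $(\alpha+\beta(1-s),\ \delta+\gamma s)$ | $(\alpha,\delta)$ |
| $(\bar a_2,\bar b_2)$ | $(\alpha,\ \delta+\gamma)$ | $(\alpha+\epsilon',\delta)$ |
| $\rho$ | $\epsilon(1-s)$ | $\epsilon'$ |

The barred constants will be the limiting purchase rates. Put
$$h=\bar a_1+\bar b_1,\quad m=\bar a_2+\bar b_2,\quad P=\frac{\beta\bar b_1}h,\quad P'=\frac{\gamma\bar a_1}h,\quad\Delta=P'\bar b_2-P\bar a_2 .$$
Let $\tilde a_k=\alpha+\nu\beta R_k$ be the seller's unpromoted rate. We set the pay-out of the active program so that its threshold is
$$\Lambda=\frac{b_1(0)}{\tilde a_1(0)+b_1(0)}+\eta\ell .$$
As $n\to\infty$, $\Lambda\to\bar b_1/h\in(0,1)$. So this pay-out lies in $(0,1)$ for large $n$.

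The constants $s,\xi,\ell,\chi$ are chosen independently of $n$. We first arrange that
$$\Delta>0,\qquad h-\rho<m<h+2\rho.\tag{10}$$
In case (A), at $s=0$ we have $h\Delta=\gamma(\alpha+\beta)(\gamma+\delta)-\alpha\beta\delta>0$, $|m-h|=|\gamma-\beta|<\rho$, and $\bar b_1/h<\delta/(\alpha+\delta)$. Fix $s>0$ small enough to keep these three strict inequalities. In case (B), $h\Delta=\delta(\gamma\alpha-\beta(\alpha+\epsilon'))>0$ and $m=h+\rho$, so (10) holds for every $s$.

Now set
$$\kappa=\frac{(1-s)\xi\Delta}{2sPm},\qquad D=\frac{\bar b_1(P+P')}{2P},\qquad\ell'=\frac{h\ell}{2sP}+\frac12-\kappa.\tag{11}$$
By varying $\xi>0$ in case (A), or $s$ in case (B), we can give $\kappa$ any positive value without changing $h,\rho,m$. We give it the value in Lemma 4. We then choose $\ell$ so that $\ell'$ has the value in Lemma 4. The constant $\chi\in(0,1]$ is fixed in the next lemma.

### 4.3 Proof of Proposition 3

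For each large $n$, take any optimal control of the $n$-th market, with its co-states. Constants in $O(\cdot)$ do not depend on $n$ or on this choice. We first collect the basic estimates.

**Lemma 5.** *One can fix $\chi$ so that, for large $n$, the idle program is never used, (R) holds, and $L<L'$ in case (A). On every fixed bounded time interval, uniformly a.e.,*
$$\lambda_1-\Lambda=O(\eta),\qquad\dot\lambda_1=O(\eta),\qquad p_1-1=O(\eta),\qquad\dot\lambda_2=O(1),$$
$$a_1=\bar a_1+\rho z_1+O(\eta),\qquad a_2=\bar a_2+O(\eta),\qquad b_k=\bar b_k+O(\eta).$$

*Proof.* We have $x_j\le\max\{1,\xi\}e^{-(\alpha+\delta)t}$ and $(\nu\beta+\epsilon+\nu\gamma)\iota=O(\eta)$. By Lemma 1,
$$0\le S_k+Q_k\le C\eta e^{-(\alpha+\delta)t}\sum_jB_{kj}p_j,\tag{12}$$
with $C$ independent of $n$ and $\chi$. The row sums of $B$ are at most $1/\eta$. So (5) and Gronwall's inequality give $\lambda_k\le p_k\le M$, where $M\ge1$ is independent of $n$ and $\chi$.

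The idle threshold is $(1+1/\chi)/2$. Choose $\chi$ so that it exceeds $M$. By (3), the idle program is then never used. In case (A), $c<L=\Lambda<\delta/(\alpha+\delta)<L'$ for large $n$, which gives (R). In case (B), we also require $\chi\le\delta/(\alpha+\epsilon')$, and (1) gives (R).

The bounds on the co-states and (12) give $\dot\lambda_2=O(1)$. The first row of $B$ has sum at most one. Hence, on all of $[0,T]$,
$$S_1+Q_1=O\big(\eta e^{-(\alpha+\delta)t}\big),\qquad p_1-1=O(\eta).\tag{13}$$
Each of $r_k,\theta_k$ moves by at most $i_k(0)=O(\iota)$. So $\tilde a_k$ and $b_k$ stay within $O(\eta)$ of their initial values on $[0,T]$. In case (A), moreover, $R_1=1-s+O(\eta)$ and $R_2=O(\eta)$. This proves the estimates for $a_1$ and $b_k$, and that for $a_2$ in case (A).

Define
$$G_k=\Lambda(\tilde a_k+b_k)-b_kp_k-S_k .$$
Equations (3) and (4) give
$$\dot\lambda_k=(a_k+b_k)(\lambda_k-\Lambda)+G_k,\tag{14}$$
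and therefore
$$\lambda_k(t)-\Lambda=\frac{x_k(T)}{x_k(t)}(1-\Lambda)-\int_t^T\frac{x_k(t')}{x_k(t)}G_k(t')\,dt'.\tag{15}$$
Here $x_k(t')/x_k(t)\le e^{-(\alpha+\delta)(t'-t)}$. Since $T=n$, the first term is $o(\eta)$ on bounded intervals. By (13) and the choice of $\Lambda$, $G_1=O(\eta)$ on $[0,T]$. Now (15) and (14) give the estimates for $\lambda_1$ and $\dot\lambda_1$.

It remains to treat $a_2$ in case (B). There $S_2=\beta x_1\lambda_1>0$, and $p_2\ge1$ gives $G_2\le O(\eta)-S_2$ on $[0,T]$. By (15),
$$\lambda_2(t)-\Lambda\ge-O(\eta)+\int_t^{t+1}\frac{x_2(t')}{x_2(t)}\,\beta x_1(t')\lambda_1(t')\,dt'.$$
All purchase rates are bounded, and $\lambda_1\to\bar b_1/h>0$ locally uniformly. So the integral is bounded away from zero for $t$ in a bounded interval. Hence $v_2=1$ there for large $n$, and $a_2=\alpha+\epsilon'+O(\eta)$. ∎

Suppose that the proposition fails. Then for infinitely many $n$ we can choose the optimal control so that $z_1\in\{0,1\}$ a.e. Extend $z_1$ by zero beyond $T$, and pass to a subsequence along which $z_1\to z$ weak-* in $L^\infty(0,\infty)$. Let $x,\Gamma,y$ be given by (9) for this $z$. The next lemma identifies the limit, and also controls the derivative of $G_1$.

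**Lemma 6.** *The limit $z$ is an extremal. On every bounded interval, uniformly a.e.,*
$$\dot G_1/\eta=2sP\big[(h+\rho z_1)x-m\kappa e^{-mt}\big]+o(1).\tag{16}$$

*Proof.* All limits of functions in this proof are locally uniform. Lemma 5 gives
$$x_1\to x,\qquad x_2\to\xi e^{-mt},\qquad f(\lambda_1)/\nu\to P,\qquad\gamma\mu_1\to P'.$$
Class 2 contributes only $O(\eta^2)$ to $S_1$ and $Q_1$. With (13) and dominated convergence, we get
$$\frac{S_1}\eta\to sPx,\qquad\frac{Q_1}\eta\to sP'x,\qquad\frac{p_1-1}\eta\to s(P+P')\int_t^\infty x .$$
The state equations give
$$\frac{\Theta_1-\Theta_1(0)}\iota\to I:=s\bar b_1\int_0^tx+\frac{(1-s)\xi\bar b_2}m\big(1-e^{-mt}\big),$$
$$\frac{R_1-R_1(0)}\iota\to s(1-x)+(1-s)\xi\big(1-e^{-mt}\big)-I .$$
Substitute these limits in the identity
$$\begin{aligned}G_1={}&\eta\ell\big(\tilde a_1(0)+b_1(0)\big)+\Lambda\nu\beta\big(R_1-R_1(0)\big)\\&-(1-\Lambda)\nu\gamma\big(\Theta_1-\Theta_1(0)\big)-b_1(p_1-1)-S_1 .\end{aligned}$$
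Since $(P+P')\bar b_2-Pm=\Delta$, we find
$$\frac{G_1}\eta\to h\ell+sP-2sPx-s\bar b_1(P+P')\int_0^\infty x-\frac{(1-s)\xi\Delta}m\big(1-e^{-mt}\big).$$
By (11), the right side is $2sP\,\Gamma$. Dominated convergence in (15) now gives $(\lambda_1-\Lambda)/\eta\to2sPy$. Dividing (3) by $\eta$ and passing to the weak-* limit yields $zy=y^+$.

For (16), differentiate $G_1$ and use (5):
$$\dot G_1=\Lambda\nu\beta\dot R_1-(p_1-\Lambda)\nu\gamma\dot\Theta_1+b_1(S_1+Q_1)-\dot S_1 .$$
The function $f/\nu$ is Lipschitz uniformly in $n$, while $\dot\lambda_1=O(\eta)$ and $\dot\lambda_2=O(1)$. Hence $\dot S_1/\eta=-sP(h+\rho z_1)x+o(1)$. Up to $o(1)$, then, $\dot G_1/\eta$ equals
$$\begin{aligned}&P\big[s(\bar a_1+\rho z_1)x+(1-s)\bar a_2\xi e^{-mt}\big]-P'\big[s\bar b_1x+(1-s)\bar b_2\xi e^{-mt}\big]\\&\qquad+s\bar b_1(P+P')x+sP(h+\rho z_1)x .\end{aligned}$$
This simplifies to $2sP(h+\rho z_1)x-(1-s)\xi\Delta e^{-mt}$, which is (16). ∎

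Thus $z$ is the extremal of Lemma 4. On $[0,\tau]$ we have $\Gamma=0$, so $m\kappa e^{-mt}=(h+\rho z)x$. There (16) becomes
$$\dot G_1/\eta=2sP\rho\,x\,(z_1-z)+o(1).$$
On this interval $z$ is bounded away from $0$ and $1$. So for large $n$, a.e. on $[0,\tau]$,
$$\dot G_1>0\ \text{ where }z_1=1,\qquad\dot G_1<0\ \text{ where }z_1=0.\tag{17}$$

Let $\mathcal Z=\{t\in[0,\tau]:\lambda_1=\Lambda\}$. By (14), $\dot\lambda_1=G_1$ on $\mathcal Z$. Two uses of (F1) give $\dot G_1=0$ a.e. on $\mathcal Z$. Since $z_1\in\{0,1\}$ a.e., (17) shows that $\mathcal Z$ has measure zero.

If the closed null set $\mathcal Z$ had two points, it would have two points $t_1<t_2$ with none between them. Suppose $\lambda_1>\Lambda$ on $(t_1,t_2)$. Then $G_1(t_1)\ge0\ge G_1(t_2)$. But $z_1=1$ on this interval, so $G_1$ is strictly increasing there by (17), a contradiction. The case $\lambda_1<\Lambda$ is symmetric.

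Hence $\mathcal Z$ has at most one point, and $z_1$ switches at most once on $[0,\tau]$. A weak-* limit of such functions takes only the values $0$ and $1$ a.e. This contradicts $0<z<1$ on $[0,\tau]$, and proves Proposition 3. ∎

## 5 Examples

### 5.1 The Scenarios of Dayama, Karnik and Narahari

The base scenario of [2] has $\alpha=0.08$, $\beta=\gamma=\delta=0.1$, $\epsilon=\epsilon'=0.05$, $c=0.25$ and $c'=0.3$. Here $L=0.75<L'=0.78$, and (R) reads $0.02\le0.075$. If we vary $\gamma$ alone, Proposition 1 gives the on–off–on structure on all networks for $\gamma\le1/30$. At a launch, Proposition 2 gives it for $\gamma\le2/45$.

The value $\gamma=0.1$ falls under Proposition 3(A). So do the rates of the two-class experiment in [2], namely $\alpha=\beta=\delta=0.1$, $\gamma=0.15$ and $\epsilon=0.08$. This does not contradict the schedules computed there. Our construction uses a large degree ratio, a long horizon, a tuned pay-out and, in case (A), a nearly saturated market.

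### 5.2 The Role of the Referral Condition

Condition (R) cannot be removed from Proposition 1, even when $\gamma_1=\gamma_2=0$ and (2) is trivial. Take two classes with $A_{12}=A_{21}=1$ and $d_1=6d_2$, so that $B_{12}=6$. Let $T=1$, $\alpha_1=\alpha_2=1$, $\epsilon_2=1$ and $L_2=1/2$. Set $\epsilon_1$ and all $\beta_k,\delta_k,\epsilon'_k$ equal to $\eta$, and hold the other thresholds fixed. Start from $i_1(0)=\eta$, $r_1(0)=0$ and $i_2(0)=1$.

Let $\eta\to0$. The co-states stay bounded and $R_2\le\eta$. By (4) and Gronwall's inequality, $i_2\to e^{-t}$, $\lambda_2\to e^{t-1}$ and $\lambda_1\to\psi$, uniformly in time and over optimal controls, where
$$\dot\psi=\psi-6\big(e^{-1}-\tfrac12e^{-t}\big)^+,\qquad\psi(1)=1 .$$
We have $\dot\psi(0)=\psi(0)>0$ and $\dot\psi(1)=1-3/e<0$. The function $\psi$ does not depend on $L'_1$, so we may choose
$$\max\{\psi(0),\psi(1)\}<L'_1<\max\psi .$$
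For small $\eta$, every optimal $v_1$ is then off near both ends of the horizon and on during an interval between them. It is therefore not on–off–on.

## 6 Conclusion

We have extended the two-period structure of optimal incentives from regular networks to arbitrary ones, under explicit conditions on neighboring classes. For common parameters and programs with (R) and $L\le L'$, the condition on the rates is exact. When it holds, each program switches at most twice in each class. When it fails, some two-class market has no optimal on/off strategy.

Three questions remain open. The first is the exact boundary for a launch at fixed rates. For direct incentives, Propositions 2 and 3(B) locate it at $\gamma/\beta=1$ only in the limit of weak social influence. The second is whether $\alpha^*$ can be replaced by $\alpha$ when $L>L'$. The third is how far (R) can be weakened for common parameters, since the example in Section 5.2 uses class-dependent ones.

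## References

[1] L. Cesari. *Optimization: Theory and Applications.* Springer, 1983.

[2] P. Dayama, A. Karnik and Y. Narahari. Optimal mix of incentive strategies for product marketing on social networks. arXiv:1203.0135, 2012. Conference version: Optimal incentive timing strategies for product marketing on social networks, *Proc. AAMAS*, 2012.

[3] S. Eshghi, M. H. R. Khouzani, S. Sarkar and S. S. Venkatesh. Optimal patching in clustered malware epidemics. arXiv:1403.1639, 2014.

[4] S. Eshghi, V. M. Preciado, S. Sarkar, S. S. Venkatesh, Q. Zhao, R. D'Souza and A. Swami. Spread, then target, and advertise in waves: optimal budget allocation across advertising channels. arXiv:1702.03432, 2017.

[5] G. Fibich and A. Golan. Optimal promotions of new products on networks. arXiv:2504.06967, 2025.

[6] J. Hartline, V. Mirrokni and M. Sundararajan. Optimal marketing strategies over social networks. *Proc. WWW*, 2008.

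[7] K. Kandhway and J. Kuri. Campaigning in heterogeneous social networks: optimal control of SI information epidemics. arXiv:1512.07966, 2015.

[8] D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *Proc. KDD*, 2003.

[9] L. M. Moschen and M. S. Aronna. Bang-bang optimal control of vaccination in metapopulation epidemics with linear cost structures. arXiv:2503.15154, 2025.
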